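# Overlap Thresholds for Reference Tracking of Switching Affine Systems without a Dwell-Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke, Liu, and Stursberg certify reference tracking for continuous switching affine systems by a dwell-time inequality and by quadratic Lyapunov functions, each valid on $2z+1$ out of $N$ cyclically ordered polytopes. This paper determines how large the fraction $(2z+1)/N$ must be before the inequality can be dropped. For polyhedral partitions of $\mathbb R^n$, $n\ge3$, which a closed curve traverses in order, the threshold is exactly $1-2/(n(n+1))$. Above it, Helly's theorem yields a common quadratic Lyapunov function. Below it, systems are constructed in which the tracking error is periodic and nonzero. For the partitions with a common axis used by these authors, the threshold is $5/6$ for $n=3$ and $1-\Theta(n^{-2})$ for growing $n$. The main ingredient is a finite set of $n\times n$ matrices which is unstable under switching, although any $n(n+1)/2-1$ of them have a common quadratic Lyapunov function.

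## 1 Introduction

Switching affine systems are attractive models of oscillators, since their convergence can be certified by matrix inequalities. If the vector field is continuous and all modes have a common quadratic Lyapunov function (CQLF), each periodic input produces a globally stable periodic solution [2], and references are tracked from any initial state [3]. Hanke, Liu, and Stursberg [1] use this property to synthesize limit cycles, and they relax it for tracking. In their Theorem 1 and Remark 3, the Lyapunov function of a polytope has to be valid only there and on the $z$ preceding and $z$ following polytopes. The price is an inequality for the dwell time of the reference, and an assumption that state and reference stay in nearby polytopes.

It is natural to hope for an intermediate range of $z$, in which the Lyapunov functions overlap enough to make the dwell time irrelevant, but a CQLF need not exist. Stability under arbitrary switching is indeed strictly weaker than the existence of a CQLF [4,5], and several quadratic forms can be combined into a non-quadratic Lyapunov function [6]. The closest earlier tool for such overlapping conditions is Helly's theorem, which Shorten and Narendra [7] used to reduce the planar CQLF problem to triples of matrices. In dimension $n$, the same argument reduces it to subsets of

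$$d:=n(n+1)/2$$

matrices. It leaves open whether smaller subsets already imply stability.

The present work shows that they do not for any $n\ge3$, and derives the consequences for tracking:

- There is an unstable switched linear system in which any $d-1$ modes have a CQLF (Theorem 1).
- For cyclically ordered partitions, the threshold on $(2z+1)/N$ for tracking without the dwell-time inequality is $1-1/d$, the value beyond which a CQLF exists anyway (Theorem 2).
- For the partitions of [1], the threshold is $5/6$ if $n=3$. In higher dimensions it lies between $1-(8+o(1))/n^2$ and $1-1/d$ (Theorem 3).

Section 2 defines the threshold and recalls the upper bound. Section 3 constructs the unstable matrices, Section 4 turns them into tracking problems, and Section 5 concludes.

## 2 Problem Description

Let $\mathbb R^n$ be partitioned into convex, possibly unbounded polytopes $P_1,\dots,P_N$ with nonempty interiors. Indices and their distances are taken modulo $N$.

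**Definition 1 (Partitions).** The partition is *cyclic* if there is a closed, piecewise smooth curve $\gamma$ made of consecutive arcs $\gamma_1,\dots,\gamma_N$ with two properties: apart from its endpoints, $\gamma_i$ lies in the interior of $P_i$, and $\gamma_i$ avoids the closure of $P_j$ for $|i-j|\ge2$. The partition is *axial* if the $P_i$ are consecutive wedges around a common $(n-2)$-dimensional axis, and the union of any two neighbors is convex. □

Axial partitions are those of [1] under Assumption 3 of that paper. They are cyclic, with $\gamma$ a circle around the axis.

On $P_i$, the plant is $\dot x=A_ix+b_i+Bu$, and the reference $x_r$ is a solution for a piecewise continuous input $u_r$. For $x_c\in P_i$ and $x_r\in P_j$, the control law of [1,3] reads

$$u_c=u_r+K_ix_c+w_i-(K_jx_r+w_j).$$

Set $F_i:=A_i+BK_i$ and $f(x):=F_ix+b_i+Bw_i$ on $P_i$. As in [1], $f$ is assumed to be continuous throughout. The error $e=x_c-x_r$ satisfies

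$$\dot e=f(x_r+e)-f(x_r).\tag{1}$$

A matrix $Q\succ0$ is said to *certify* $F$ if $F^TQ+QF\prec0$.

**Definition 2 (Overlap).** Let $2z+1\le N$. The system has *overlap* $(2z+1)/N$ if there are $Q_1,\dots,Q_N\succ0$ such that

$$Q_i\text{ certifies }F_j\quad\text{whenever }|i-j|\le z.\tag{2}$$

□

Given (2), there are $\sigma,\rho>0$ with $F_j^TQ_i+Q_iF_j\prec-\sigma Q_i$ for these pairs and with $Q_i\preceq\rho Q_{i\pm1}$. The theorem of [1] concludes $e(t)\to0$ under three further hypotheses:

- **(A1)** Each visit of $x_r$ to a polytope lasts at least some time $T_{\min}>0$.
- **(A2)** The indices of the polytopes containing $x_c(t)$ and $x_r(t)$ always differ by at most one (at most $z$ in the relaxed version).
- **(A3)** $\rho\exp(-\sigma T_{\min})<1$.

**Definition 3 (Threshold).** The *threshold* $\theta_n$ is the supremum of the overlaps of all systems on cyclic partitions of $\mathbb R^n$ for which $e(t)\not\to0$ for some periodic reference and some initial state. Restricting to axial partitions defines $\theta_n^{\rm ax}\le\theta_n$. □

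The upper bound follows from standard arguments.

**Lemma 1.** *If the overlap exceeds $1-1/d$, the $F_i$ have a CQLF, and $e(t)\to0$ for every reference and every initial state. Hence $\theta_n\le1-1/d$.*

*Proof.* Each $F_j$ is certified by all but fewer than $N/d$ of the $Q_i$. Any $d$ or fewer modes are therefore certified by one $Q_i$. The certificates of $F_j$ with trace one form a convex set in an affine space of dimension $d-1$. By Helly's theorem, some $Q$ certifies all $F_j$. Since $f$ is continuous, the right-hand side of (1) equals $\bar Fe$ with $\bar F\in\operatorname{conv}\{F_j\}$. Thus $e^TQe$ decays exponentially. □

The goal is to obtain lower bounds by examples in which only (A3) is missing.

**Definition 4 (Counterexample).** A *counterexample* is a system satisfying (2), together with a periodic reference and a periodic solution $e\not\equiv0$ of (1), such that (A1) holds and (A2) holds with index difference at most one. □

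## 3 Synthesis of Unstable Switching from Colored Loops

### 3.1 Method to Construct the Loop

The Lyapunov matrices will be small perturbations $I+\varepsilon H_j$ of the identity. At each time, one of them is exempt from decreasing, and its index is called the color. The following object records to first order whether the norm of the state can still grow.

**Definition 5 (Colored Loop).** A *loop with $p\ge2$ colors* consists of

- a continuous, piecewise $C^1$ curve $x:[0,T]\to\mathbb R^n$ with $\|x(t)\|=1$ and $x(T)=\pm x(0)$,
- symmetric matrices $H_1,\dots,H_p$,
- a piecewise constant coloring $\chi:[0,T]\to\{0,1,\dots,p\}$,

such that, with $v_j:=x^TH_jx$,

$$J:=\int_0^T\mu(t)\,dt<0,\qquad \mu(t):=\max_{j\in\{1,\dots,p\}\setminus\{\chi(t)\}}\dot v_j(t).\tag{3}$$

The value $\chi=0$ means that no index is exempt. □

The value $J$ is invariant under increasing changes of time. Inequality (3) persists under piecewise $C^1$-small changes of the curve, and also if $\chi$ is set to $0$ on intervals of small total length. The number of colors is increased by the following step.

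**Lemma 2 (Splitting).** *Consider a loop with $p$ colors, a color $k\ge1$, and $h=x^THx$ with $H$ symmetric. Assume that $\dot h=0$ wherever $\chi\ne k$, and that $\dot h$ has finitely many zeros where $\chi=k$. Then the same curve carries a loop with $p+1$ colors, in which the times of color $k$ are divided according to the sign of $\dot h$.*

*Proof.* Replace $H_k$ by the two matrices $H_k\pm\alpha H$. At times of color $k$, exempt the one whose sign agrees with that of $\dot h$. At these times the new integrand is

$$\max\{\mu,\ \dot v_k-\alpha|\dot h|\},$$

and at all other times it is $\mu$. As $\alpha\to\infty$, it decreases to $\mu$ almost everywhere. Hence (3) holds for large $\alpha$. □

**Lemma 3.** *For every $n\ge3$, there is a loop in $\mathbb R^n$ with $d$ colors.*

*Proof.* Let $q_1,\dots,q_n$ be any basis of unit vectors, and write $x=\sum_ay_aq_a$. Put $q_{n+1}=q_1$ and $y_{n+1}=y_1$.

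*Step 1: $n$ colors.* Let the $a$-th side of the loop be the shorter great-circle arc from $q_a$ to $q_{a+1}$, and give it color $a$. The quadratic forms $k_a:=y_a\,q_a^Tx$ sum to $\|x\|^2=1$. Choose

$$v_j:=\sum_{b>j}k_b,\qquad j=1,\dots,n.$$

On a side $a<n$, one has $v_j=1$ for $j<a$ and $v_j=0$ for $j>a$, so $\mu=0$. On side $n$, all of $v_1,\dots,v_{n-1}$ equal $k_n$, which passes from $1$ to $0$. Hence $J=-1$.

*Step 2: $2n$ colors.* Since $n\ge3$, the form $y_ay_{a+1}$ vanishes on every side other than side $a$. On that side it is a positive multiple of $\sin s\,\sin(s_0-s)$, where $s\in[0,s_0]$ is arc length and $s_0<\pi$. Its only critical point is the midpoint. Applying Lemma 2 to each side gives $2n$ colors, each occupying half a side.

*Step 3: the remaining pairs.* Treat the pairs $(a,a+m)$ with $2\le m\le n-2$ and $1\le a\le n-m$ in order of increasing $m$. The following properties are maintained:

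1. The curve is piecewise analytic, and each color is confined to the time interval of one side.
2. In the interior of a side $a<n$, one has $y_a>0$. Moreover, $y_b\equiv0$ there unless $b\in\{a,a+1\}$ or the pair $(a,b)$ has been treated.
3. Side $n$ is unchanged.

When $(a,a+m)$ is reached, the form $h=y_ay_{a+m}$ vanishes along the whole curve. Indeed, $y_{a+m}\equiv0$ on side $a$. On another side $a'<n$, only indices in $[a',a'+m]$ occur, and this interval cannot contain both $a$ and $a+m$. On side $n$, only the indices $1$ and $n$ occur, and $m<n-1$.

Select a color $k$ on side $a$. Its times form finitely many intervals on which $x$ is analytic. On each of them, let $\beta(t)$ be a parabola which is positive inside and zero at the endpoints, and let $\beta=0$ elsewhere. Replace $x$ by

$$\frac{x+\delta\beta\, q_{a+m}}{\|x+\delta\beta\, q_{a+m}\|},$$

with $\delta>0$ small enough to preserve (3). Then $h$ still vanishes outside color $k$. On each of the selected intervals it is analytic, positive inside, and zero at the endpoints, so it has finitely many critical points. Lemma 2 adds one color, and properties 1–3 persist.

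There are $n(n-3)/2$ such pairs, and $2n+n(n-3)/2=d$. □

### 3.2 Construction of the Dynamics

A loop is now converted into matrices. These are rank-one modifications of a single matrix, which later allows them to be joined into a continuous vector field. Fix $M_*$ with $M_*+M_*^T\prec0$, and define along the loop

$$g:=\dot x-M_*x,\qquad c:=-\frac{\dot x+M_*^Tx}{x^Tg}.\tag{4}$$

Here $x^Tg=-x^TM_*x>0$, because $x^T\dot x=0$.

**Lemma 4.** *For a loop with $p$ colors, there are matrices $\hat Q_1,\dots,\hat Q_p\succ0$ and finitely many modes $M_k=M_*+g_kc_k^T$, with $c_k=c(t_k)$ and color $\chi(t_k)$ for suitable times $t_k$, such that:*

1. *$\hat Q_j$ certifies $M_*$ and every mode whose color is not $j$.*
2. *Some finite product $\Phi$ of factors $\exp(\tau_kM_k)$, $\tau_k>0$, has a simple real eigenvalue larger than one, and all its other eigenvalues lie in the open unit disc. In particular, $\det(I-\Phi)<0$.*

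*Proof.* Let $M(t):=M_*+gc^T$. From (4) it follows that

$$c^Tx=1,\qquad Mx=\dot x,\qquad M^Tx=-\dot x.$$

Thus $S:=M+M^T$ annihilates $x$. On the complementary hyperplane $c^\perp$, its quadratic form agrees with that of $M_*+M_*^T$. Hence $S\preceq0$ with kernel $\mathbb Rx$.

Put $\kappa:=-J/(2T)>0$ and $a(t):=-(\mu(t)+\kappa)/2$, so that $\int_0^Ta\,dt=-J/4>0$. Define

$$M_\varepsilon(t):=M_*+(g+\varepsilon ax)c^T,\qquad \hat Q_j:=I+\varepsilon H_j.$$

Then $M_\varepsilon^T\hat Q_j+\hat Q_jM_\varepsilon=S+\varepsilon E_j+O(\varepsilon^2)$ with bounded $E_j(t)$, and

$$x^TE_jx=2a+\dot v_j\le-\kappa\qquad\text{for }j\ne\chi(t).$$

For these $j$ and for $w=\alpha x+w'$ with $w'\perp x$, the quadratic form of this matrix is at most

$$-C_1\|w'\|^2-\varepsilon\kappa\alpha^2+C_2\varepsilon\|w'\|\|w\|+C_2\varepsilon^2\|w\|^2.$$

By piecewise continuity, the constants $C_1,C_2>0$ can be chosen independently of $t$. For small $\varepsilon$, the expression is negative for all $w\ne0$. Hence $\hat Q_j$ certifies $M_\varepsilon(t)$ whenever $j\ne\chi(t)$. For small $\varepsilon$ it also certifies $M_*$.

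Let $\Psi_\varepsilon$ be the transition matrix of $\dot w=M_\varepsilon(t)w$ over $[0,T]$. By the properties of $S$, the matrix $\Psi_0$ maps $x(0)$ to $\pm x(0)$ and strictly shortens every vector outside $\mathbb Rx(0)$. Its eigenvalue $\pm1$ is therefore simple, and the other $n-1$ eigenvalues lie in the open unit disc, where they remain for small $\varepsilon$. Since

$$w(t)=\exp\Big(\varepsilon\int_0^ta\,ds\Big)x(t)$$

is a solution, the last eigenvalue of $\Psi_\varepsilon$ is $\pm\exp(-\varepsilon J/4)$, of modulus larger than one.

Fix $\varepsilon$, and replace $M_\varepsilon(t)$ on each interval of a fine time grid by a value $M_k:=M_\varepsilon(t_k)$ from this interval. The resulting transition matrix tends to $\Psi_\varepsilon$ as the grid is refined. Its square is the required product $\Phi$. □

**Theorem 1.** *For every $n\ge3$, there is a finite set of real $n\times n$ matrices such that any $d-1$ of them have a CQLF, while some periodic switching among them produces an exponentially growing solution. The number $d-1$ cannot be replaced by $d$.*

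*Proof.* Apply Lemma 4 with $M_*=-I$ to the loop of Lemma 3. Any $d-1$ modes omit some color $j\in\{1,\dots,d\}$, and are thus certified by $\hat Q_j$. The product $\Phi$ yields the growing solution. The last claim follows from Helly's theorem as in Lemma 1. □

### 3.3 Example in 3D

Let the loop be the boundary of the positive octant of the sphere, and consider the six forms

$$x_2^2+x_3^2\pm2x_1x_2,\qquad x_3^2\pm2x_2x_3,\qquad \pm2x_3x_1.$$

With arc length $s\in[0,\pi/2]$, the first two sides have $\mu=\max\{0,\sin2s-2|\cos2s|\}$, whose integral is $\sqrt5-2$. On the third side, $\mu$ is the same expression minus $\sin2s$. Hence

$$J=3\sqrt5-7\approx-0.29.$$

Lemma 4 turns these data into an unstable switched system in $\mathbb R^3$ in which any five modes have a CQLF.

## 4 Reference Tracking with Overlapping Lyapunov Functions

In this section, $B=I$, $K_i=0$, and $w_i=0$. Every continuous, piecewise $C^1$ periodic curve is then a reference, with $u_r=\dot x_r-f(x_r)$.

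### 4.1 Construction of the Reference

An unstable error could violate (A2) as it grows. A degree argument provides a small periodic error instead.

**Lemma 5.** *Let a system on a cyclic partition satisfy (2). Assume that $\det(I-\Phi)<0$ for some product $\Phi=\prod_k\exp(\tau_kF_{i_k})$ with $\tau_k>0$. Then the system admits a counterexample.*

*Proof.* For $s\in[0,1]$, let the reference run along $\gamma$, using several laps per period if necessary. It rests for the times $s\tau_k$ at fixed interior points of the polytopes $P_{i_k}$, in the order prescribed by the product. It then rests for the time $1-s$ at an interior point of $P_1$. The motions between the rests do not depend on $s$ and take the total time $\delta\le1$. This reference satisfies (A1).

Let $\Pi_s$ be the period map of (1), which is jointly continuous in $s$ and $e$. As $f$ is globally Lipschitz, $\|e(t)\|\le C\|e(0)\|$ holds over one period, with $C$ independent of $s$ and $\delta$. If $\|e(0)\|\le r$ with $r$ small, Definition 1 thus implies (A2) over this period, and (1) is linear during each rest. During the motions, the error changes by $O(\delta)\|e(0)\|$. Therefore

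$$\|\Pi_s(e)-\Phi_se\|\le C'\delta\|e\|\quad\text{for }\|e\|\le r,\qquad \Phi_s:=\exp((1-s)F_1)\prod_k\exp(s\tau_kF_{i_k}).$$

By (2), $F_1$ is Hurwitz, so $\det(I-\Phi_0)>0$. By assumption, $\det(I-\Phi_1)<0$. For small $\delta$, the Brouwer degree of $e\mapsto e-\Pi_s(e)$ on the ball of radius $r$ is thus $+1$ for $s=0$ and $-1$ for $s=1$. By homotopy invariance, some $\Pi_s$ has a fixed point with $\|e\|=r$. The corresponding error is periodic and nonzero, and it satisfies (A2) at all times. □

### 4.2 Cyclic Partitions

**Theorem 2.** *For every $n\ge3$,*

$$\theta_n=1-\frac{2}{n(n+1)}.$$

*There are counterexamples on cyclic partitions with overlap arbitrarily close to this value.*

*Proof.* By Lemma 1, only the counterexamples have to be constructed. Take the modes of Lemma 4 for a loop with $p=d$ colors.

*Step 1: vector field.* Choose points $\bar x_k$ such that the cubes $\|x-\bar x_k\|_\infty\le1$ are disjoint. With $\phi_k(x):=1-\|x-\bar x_k\|_\infty$, define

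$$f(x):=M_*x+\sum_kg_k\max\big\{0,\ \min\{c_k^T(x-\bar x_k),\ \delta\phi_k(x)\}\big\}.\tag{5}$$

This field is continuous and piecewise affine, and the $k$-th summand vanishes outside the $k$-th cube. The Jacobian equals $M_k$ on an open subset of this cube. All other Jacobians are of the form $M_*+O(\delta)$, so for small $\delta>0$ they are certified by every $\hat Q_j$. Consequently, $\hat Q_j$ can fail only inside the cubes of color $j$.

*Step 2: partition.* Cut $\mathbb R^n$ by finitely many hyperplanes such that $f$ is affine on each cell and each cube is a union of cells. Choose a smooth, regular, simple closed curve $\gamma$ which

- visits every cell and crosses the hyperplanes transversally, one at a time,
- enters each cube exactly once,
- visits the cubes of each color consecutively.

Such a curve exists, since the interiors of the cubes and the complement of their union are connected, and self-crossings can be removed for $n\ge3$.

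Place sample points on $\gamma$, away from the hyperplanes. Split each cell into the Voronoi regions of the samples it contains. The distance from a point of $\gamma$ increases strictly along $\gamma$ on both sides within a neighborhood of uniform size, and it is bounded away from zero on the rest of $\gamma$. Hence, for every sufficiently dense sampling and every point of $\gamma$, the nearest samples in its cell are among the two samples adjacent to it along $\gamma$. Numbering the regions along $\gamma$ thus gives a cyclic partition.

*Step 3: overlap.* For $j=1,\dots,p$, let block $j$ consist of the polytopes which $\gamma$ passes from entering the first cube of color $j$ to leaving the last one. The blocks are disjoint index intervals, of length at most some number $b$. The matrix $\hat Q_j$ certifies all modes outside block $j$.

For any large $\ell$, add samples between the blocks until consecutive blocks start exactly $\ell$ indices apart. Then $N=p\ell$, and $b$ is unchanged. Set

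$$z:=\lfloor(N-\ell-b-1)/2\rfloor.$$

The complement of $\{i-z,\dots,i+z\}$ consists of at least $\ell+b$ consecutive indices, so it contains a whole block $j$. The choice $Q_i:=\hat Q_j$ satisfies (2). As $\ell\to\infty$, the overlap tends to $1-1/p$. Every $M_k$ is the mode of some polytope, so Lemma 5 provides the counterexample. □

### 4.3 Partitions with a Common Axis

On an axial partition, continuity forces all $F_i$ to agree along the axis. The vectors $c_k$ must therefore lie in one plane, which restricts the loop. Write $x=(\xi,\eta)\in\mathbb R^2\times\mathbb R^{n-2}$.

**Lemma 6.** *Let a loop with $p$ colors satisfy*

$$\dot\eta=\Lambda\eta+G\xi,\qquad \Lambda+\Lambda^T\succ0,\tag{6}$$

*with constant matrices $\Lambda$ and $G$. Assume that each color occupies a single time interval, and that $\xi(t)\ne0$ turns strictly monotonically through at most one revolution. Then there are counterexamples on axial partitions with overlap arbitrarily close to $1-1/p$.*

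*Proof.* Set $\chi=0$ on short intervals around the endpoints of the color intervals, preserving (3). The directions of $\xi$ for the colors $1,\dots,p$ then lie in the interiors of $p$ disjoint closed angular ranges. Choose

$$M_*^T:=-\begin{pmatrix}LI_2&0\\ G&\Lambda\end{pmatrix}.$$

For large $L$, one has $M_*+M_*^T\prec0$. By (4) and (6), $c(t)$ is a positive multiple of $(\xi-\dot\xi/L,\,0)$. For large $L$, its directions for the colors $1,\dots,p$ thus lie in the interiors of the same ranges.

Apply Lemma 4. Its two conclusions are open conditions, so the $c_k$ can be perturbed within $\mathbb R^2\times\{0\}$ to be pairwise non-parallel. Use (5) with $\bar x_k=0$ and with linear functions $\phi_k$ of $\xi$. These are chosen such that $\{c_k^Tx\ge0,\ \phi_k\ge0\}$ is a thin wedge, bounded on one side by the direction of $c_k$ rotated by $-\pi/2$. If the wedges are thin enough, they meet only in the axis $\xi=0$, and those of color $j$ lie in the rotated $j$-th range.

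As before, $M_k$ is the Jacobian on an open part of the $k$-th wedge, and all other Jacobians are certified by every $\hat Q_j$ for small $\delta$. Add boundaries through the axis until all angles are smaller than $\pi/2$. This gives an axial partition with $p$ disjoint blocks. Step 3 of the previous proof applies, with further boundaries inserted between the blocks. □

**Theorem 3.** *It holds that $\theta_3^{\rm ax}=5/6$. For every $n\ge3$,*

$$1-\frac1{p_n}\le\theta_n^{\rm ax}\le1-\frac2{n(n+1)},\qquad p_n:=\max\Big\{6,\ 2\Big\lfloor\frac n4\Big\rfloor\Big\lfloor\frac{n+2}4\Big\rfloor\Big\}.$$

*There are counterexamples on axial partitions with overlap arbitrarily close to $1-1/p_n$.*

*Proof.* The upper bound is Lemma 1. A loop as in Lemma 6 extends to higher dimensions by appending zero components to $\eta$ and an identity block to $\Lambda$. It therefore suffices to treat two cases.

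**Case $n=3$.** Consider the curve

$$x=\frac{(\cos\varphi,\ \sin\varphi,\ \zeta)}{\sqrt{1+\zeta^2}},\qquad \zeta(\varphi):=3\cos\varphi+\sin\varphi+\max\{0,\cos\varphi,\sin\varphi\}.$$

For decreasing $\varphi$, it runs through the spherical triangle whose vertices have the linearly independent directions $(1,1,5)$, $(0,-1,-1)$, and $(-1,0,-3)$. By Steps 1 and 2 of Lemma 3, it carries six colors, each on one interval. With $\lambda:=\zeta-7\cos\varphi+11\sin\varphi$, its sides give:

| range of $\varphi$ | $-\zeta'$ | $\lambda$ |
|---|---|---|
| $[-\pi/2,\pi/4]$ | $4\sin\varphi-\cos\varphi$ | $3(4\sin\varphi-\cos\varphi)$ |
| $[-\pi,-\pi/2]$ | $3\sin\varphi-\cos\varphi$ | $4(3\sin\varphi-\cos\varphi)$ |
| $[\pi/4,\pi]$ | $3\sin\varphi-2\cos\varphi$ | $13\sin\varphi-4\cos\varphi$ |

Both entries of the last row are positive on their range. Thus $\lambda/\zeta'$ extends to a continuous negative function on each closed side. The time parametrization $\dot\varphi=(1+\zeta^2)\lambda/\zeta'$ yields

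$$\dot\eta=\frac{\zeta'\dot\varphi}{(1+\zeta^2)^{3/2}}=\eta-7\xi_1+11\xi_2.$$

Lemma 6 applies with $p=6=d$.

**Case $n=2(q+s)$ with integers $q,s\ge1$.** A loop with $p=2qs$ colors is constructed. The choice $q=\lfloor n/4\rfloor$, $s=\lfloor(n+2)/4\rfloor$ then proves the claim.

Following the classical two-scale construction of additive bases [8], let $\Omega$ consist of the $n-2$ odd integers

$$\pm1,\pm3,\dots,\pm(2q-1)\qquad\text{and}\qquad\pm(2q-1+4ql),\quad l=1,\dots,s-1.$$

Then $\Omega+\Omega$ contains all even integers of modulus at most $2p-2$. For small $\delta>0$, set

$$\xi_1(t):=\cos t+\delta\sum_{\omega\in\Omega,\ \omega>1}\cos\omega t,$$

and let $\eta_a$ be the periodic solution of $\dot\eta_a=a\eta_a+\delta\xi_1$ for $a=1,\dots,n-2$. The Cauchy matrix $(1/(\mathrm i\omega-a))_{a,\omega}$ is invertible, so the $\eta_a$ span the same complex space as the functions $\exp(\mathrm i\omega t)$, $\omega\in\Omega$. Hence every real trigonometric polynomial in $2t$ of degree at most $p-1$ is a real quadratic form in $\eta(t)$.

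The component $\xi_2$ serves to place the curve on a sphere. The function $R:=\xi_1^2+\|\eta\|^2$ is a trigonometric polynomial in $2t$ of bounded degree, which tends to $\cos^2t$ as $\delta\to0$. Choose a maximizer $t_\delta$ with $t_\delta\to0$. Division by the double zero gives

$$R(t_\delta)-R(t)=\sin^2(t-t_\delta)\,r_\delta(t),$$

where $r_\delta$ is a trigonometric polynomial in $2t$ which tends to $1$ coefficientwise. Put

$$\xi_2:=\sin(t-t_\delta)\sqrt{r_\delta},\qquad x:=(\xi,\eta)/\sqrt{R(t_\delta)}.$$

Then $\|x\|=1$, $x(\pi)=-x(0)$, and (6) holds. As $\xi\to(\cos t,\sin t)$ in $C^1$, the vector $\xi$ turns strictly monotonically through half a revolution on $[0,\pi]$ for small $\delta$.

The forms are obtained from the kernel

$$k(\vartheta):=\frac{1+\cos p\vartheta}{\cos\vartheta-\cos(\pi/p)},$$

which is known from extremal problems for trigonometric polynomials (cf. [9]). It has degree $p-1$ and vanishes at the $p$ equally spaced points $(2l+1)\pi/p$, so its mean is zero. It is positive for $|\vartheta|<\pi/p$, and negative on the rest of the period apart from finitely many zeros. Since its antiderivative is again a trigonometric polynomial of degree $p-1$, there are matrices $H_j$ with

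$$\dot v_j(t)=k\big(2t-(2j-1)\pi/p\big),\qquad j=1,\dots,p.$$

Assign color $j$ to the interval $((j-1)\pi/p,\ j\pi/p)$. Then $\mu<0$ almost everywhere, so (3) holds and Lemma 6 applies. □

*Remark 1.* Two inputs suffice in Theorem 3. Both (1) and the active polytope depend on the reference only through $\xi_r$. With $B=(I_2\ \ 0)^T$, this component can be prescribed. The component $\eta_r$ is then the periodic response of a linear system with the Hurwitz matrix $-\Lambda^T$. □

*Remark 2.* The counterexamples violate (A3), so they are consistent with the theorem of [1]. They limit what condition (2) can certify for a given controller, and they do not exclude that another controller achieves tracking. Their number $N$ of polytopes grows as the overlap approaches the stated bounds. □

## 5 Conclusion

This paper has determined how far overlap of quadratic Lyapunov functions can replace the dwell-time inequality of [1]. For cyclic partitions in every dimension $n\ge3$, and for the original axial partitions in three dimensions, the threshold for tracking equals Helly's bound for a common quadratic Lyapunov function. Below it, a second periodic solution can exist, so no other way of combining the given Lyapunov functions can lower the threshold. For axial partitions in higher dimensions, each function must still cover all but a fraction $\Theta(n^{-2})$ of the polytopes.

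The exact axial threshold for $n\ge4$ remains open: asymptotically, $n^2(1-\theta_n^{\rm ax})$ lies between $2$ and $8$. The smallest number of polytopes in a counterexample with a given overlap is also not determined here.
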